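\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\wh}{\widehat}
\begin{document}

\begin{center}
{\Large\textbf{Convergence of the second-order parameter estimator characterizes second-order regular variation, for complete and randomly truncated data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent Estimators of the second-order parameter of a Pareto-type tail are known to converge under second-order regular variation. We prove the converse for the explicit estimator of Haouas, Necir and Brahimi for randomly right-truncated data. Under first-order conditions alone, and along any nondecreasing intermediate sequence, it converges in probability to a negative number if and only if the tail is second-order regularly varying with that parameter and the bias dominates the sampling error. The same holds for the Gomes--de Haan--Peng estimators with tuning parameter at most $2$ and for the usual Fraga Alves--Gomes--de Haan estimators, with or without truncation. This is a second-order analogue of Mason's characterization of regular variation by Hill's estimator. The sequence may depart from monotonicity by the order of its square root, and this allowance is sharp: beyond it, a tail with logarithmic bias can produce any prescribed negative limit.\medskip

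\noindent\textbf{Keywords:} Bias reduction; Converse theorem; Mercerian theorem; Random truncation; Second-order parameter.\medskip

\noindent\textbf{AMS 2010 Subject Classification:} 26A12, 40E05, 62G20, 62G32.

\section{\textbf{Introduction}}

\noindent Let $\mathbf{X}$ and $\mathbf{Y}$ be independent positive random variables with continuous distribution functions (df's) $F$ and $G$. From a sample of independent copies of $(\mathbf{X},\mathbf{Y})$, only the pairs with $\mathbf{X}\le\mathbf{Y}$ are recorded. Given their number $n$, the recorded pairs $(X_i,Y_i)$ are independent and identically distributed. We argue conditionally on $n$ and let $n\to\infty$. With $\Fb:=1-F$, $\Gb:=1-G$ and $p:=\PP(\mathbf{X}\le\mathbf{Y})$, the df $F^{\ast}$ of $X_i$ satisfies $dF^{\ast}=p^{-1}\Gb\,dF$, and $C(z):=\PP(X_i\le z\le Y_i)=p^{-1}F(z)\Gb(z)$. Our standing assumption is that, for all $x>0$,
\begin{equation}\label{RV}
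\lim_{z\to\infty}\frac{\Fb(xz)}{\Fb(z)}=x^{-1/\gamma_1},\qquad
\lim_{z\to\infty}\frac{\Gb(xz)}{\Gb(z)}=x^{-1/\gamma_2},\qquad 0<\gamma_1<\gamma_2 .
\end{equation}
We put $\pi:=\gamma_1/\gamma_2$, so that $p\Fb^{\ast}\sim\Fb\,\Gb/(1+\pi)$ at infinity. Complete data are included as the case $\mathbf{Y}=\infty$, $\Gb\equiv1$, $\pi=0$. Write $\UU_H(t):=H^{\leftarrow}(1-1/t)$ for a df $H$. The second-order condition with parameter $\rho_1<0$ requires that
\begin{equation}\label{2RV}
\lim_{t\to\infty}\frac{\UU_F(tx)/\UU_F(t)-x^{\gamma_1}}{A_F(t)}=x^{\gamma_1}\frac{x^{\rho_1}-1}{\rho_1},\qquad x>0,
\end{equation}
where $A_F$ has constant sign near infinity and $|A_F|$ is regularly varying with index $\rho_1$. When it holds, we set $A_0(t):=A_F(1/\Fb(\UU_{F^{\ast}}(t)))$.

Estimators of $\gamma_1$ in this model were proposed by Gardes and Stupfler (2015), Worms and Worms (2016) and Benchaira et al.\ (2016). Removing their bias calls for an estimator of $\rho_1$. For complete data we refer to Gomes et al.\ (2002), Fraga Alves et al.\ (2003) and the general construction of Deme et al.\ (2013). Haouas et al.\ (2016) carried the first of these estimators over to truncated data, as follows. For $\beta>0$ and a threshold $z$, let
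\[
M^{(\beta)}(z):=\frac{1}{\Fb(z)}\int_z^\infty\log^\beta(x/z)\,dF(x),\qquad
\Delta^{(\beta)}:=\frac{M^{(\beta)}}{\Gamma(\beta+1)}-\big(M^{(1)}\big)^\beta .
\]
For $\alpha\in(0,\infty)\setminus\{1/2,1\}$, condition \eqref{2RV} implies that
\[
S^{(\alpha)}:=\frac{\Delta^{(2)}\Delta^{(2\alpha)}}{(\Delta^{(\alpha+1)})^2}\to s_\alpha(\rho_1),\qquad
s_\alpha(\rho):=\frac{\rho^2\{1-(1-\rho)^{2\alpha}-2\alpha\rho(1-\rho)^{2\alpha-1}\}}{\{1-(1-\rho)^{\alpha+1}-(\alpha+1)\rho(1-\rho)^{\alpha}\}^2},
\]
as $z\to\infty$. The function $s_\alpha$ is strictly monotone on $(-\infty,0)$. The usual statistic of Fraga Alves et al.\ (2003) corresponds instead to
\[
R^{(\tau)}:=\frac{(M^{(1)})^\tau-(M^{(2)}/2)^{\tau/2}}{(M^{(2)}/2)^{\tau/2}-(M^{(3)}/6)^{\tau/3}},\qquad\tau\in\mathbb{R},
\]
understood as a limit when $\tau=0$. This gives two families of tail functionals,
\begin{equation}\label{families}
\varrho:=s_\alpha^{\leftarrow}\big(S^{(\alpha)}\big)\qquad\text{and}\qquad
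\varrho:=3\big(R^{(\tau)}-1\big)/\big(R^{(\tau)}-3\big),
\end{equation}
where we put $\varrho:=0$ whenever the expression is undefined.

Let $\upsilon=\upsilon_n$ be an intermediate sequence of integers, meaning that $\upsilon\to\infty$ and $\upsilon/n\to0$. The estimator $\wh\rho_1$ associated with $\varrho$ is obtained on replacing each $M^{(\beta)}$ by
\[
M_n^{(\beta)}(\upsilon):=\frac{\sum_{i:X_i>X_{n-\upsilon:n}}w_i\log^\beta(X_i/X_{n-\upsilon:n})}{\sum_{i:X_i>X_{n-\upsilon:n}}w_i},\qquad w_i:=\frac{F_n(X_i)}{C_n(X_i)} .
\]
Here $C_n(z):=n^{-1}\sum_i\mathbf{1}(X_i\le z\le Y_i)$, and $F_n(z):=\prod_{i:X_i>z}\exp\{-1/(nC_n(X_i))\}$ is the estimator of Woodroofe (1985). For complete data we take $w_i:=1$. With a second intermediate sequence $k$, Haouas et al.\ (2016) then define, after Peng (1998), the bias-reduced estimator
\[
\wh\gamma_1:=M_n^{(1)}(k)+\Big(1-\frac1{\wh\rho_1}\Big)\frac{M_n^{(2)}(k)-2(M_n^{(1)}(k))^2}{2M_n^{(1)}(k)} .
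\]
They prove that $\wh\rho_1\toP\rho_1$, for the first family, when both $F$ and $G$ satisfy second-order conditions and $\sqrt\upsilon|A_0(n/\upsilon)|\to\infty$.\medskip

\noindent The statistic $\wh\rho_1$ can be computed whether or not \eqref{2RV} holds, and in practice it is trusted when it settles at some value. We therefore ask the reverse question. \emph{If $\wh\rho_1$ converges to a negative number, must $F$ satisfy the second-order condition with that parameter?}

At first order, the answer is the theorem of Mason (1982). If Hill's estimator has a positive limit in probability along one intermediate sequence with $k_{n+1}/k_n\to1$, then the tail is regularly varying (de Haan and Ferreira, 2006, Theorem 3.2.4). At second order, Geluk et al.\ (1997), de Haan and Resnick (1998) and Segers (2002) relate tail conditions to the asymptotic normality or the bias of Hill's estimator, and Horst and Xu (2023) give a general second-order Karamata theorem. These results start from the deviation of a first-order quantity from its true limit, suitably normalized. Our hypothesis involves neither that limit nor a normalizing function, only the convergence of an observable statistic. Within a second-order model for complete data, Zhou (2026) notes by contiguity that $\rho_1$ cannot be estimated consistently from the upper observations when their standardized bias is bounded. We know of no result that derives the second-order condition itself from the convergence of an estimator of $\rho_1$, even for complete data.

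The analytic part of the question is of Mercerian type. The classical theorems of Drasin--Shea and Jordan (Bingham et al., 1987, Chapter 5) concern the ratio of a convolution to the function being convolved, and we borrow from that theory the passage to a limit equation on the whole line. Here that equation is quadratic, and its linearization has a kernel that changes sign. We solve it with a continuous version of a positivity theorem of Jurkat (1954).

We state the results in Section 2 and illustrate their hypotheses in Section 3. Section 4 contains the proofs, which use four lemmas collected in the Appendix.

\section{\textbf{Main results}}

\noindent Fix a number $\rho<0$ and one functional $\varrho$ from \eqref{families}, with its estimator $\wh\rho_1$. We say that $\varrho$ is \emph{of low order} if it belongs to the first family with $\alpha\le2$, or to the second family with any $\tau$. This includes $\alpha=2$, the case that Haouas et al.\ (2016) give in closed form and use in their simulations.

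\begin{theorem}\label{T1}
Let $F$ be continuous and let $\Fb$ be regularly varying with index $-1/\gamma_1<0$. If $\varrho$ is of low order, then $\varrho(z)\to\rho$ as $z\to\infty$ if and only if \eqref{2RV} holds with $\rho_1=\rho$. For $\alpha>2$, the convergence $\varrho(z)\to\rho$ implies that, for some $c>0$ and every $\epsilon>0$,
\begin{equation}\label{rate}
\Fb(z)=cz^{-1/\gamma_1}\big\{1+O\big(z^{(\rho+\epsilon)/\gamma_1}\big)\big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Assume \eqref{RV}, and suppose that
\begin{equation}\label{mono}
\upsilon_n=\ell_n+O\big(\sqrt{\ell_n}\big)\quad\text{for a nondecreasing intermediate sequence of reals }\ell_n .
\end{equation}
If $\varrho$ is of low order, the following statements are equivalent:
\begin{itemize}
\item[$(i)$] $\wh\rho_1\toP\rho$;
\item[$(ii)$] \eqref{2RV} holds with $\rho_1=\rho$, and $\sqrt\upsilon\,|A_0(n/\upsilon)|\to\infty$.
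\end{itemize}
For $\alpha>2$, $(ii)$ implies $(i)$, and $(i)$ implies \eqref{rate}.
\end{theorem}

\noindent Condition \eqref{mono} covers the customary choice $\upsilon_n=[n^{1-\epsilon}]$. No density is assumed, and neither direction uses a second-order condition on $G$. We do not know whether the full equivalences hold for all $\alpha>2$.

By Theorem \ref{T2}, if one low-order estimator has a negative limit, then every estimator in both families has that limit along the same sequence. Moreover, this convergence is enough to justify the bias correction.

\begin{corollary}\label{C1}
Assume \eqref{RV} and \eqref{mono}, and let $\wh\rho_1\toP\rho$ with $\varrho$ of low order. If $k$ is intermediate and $\sqrt k\{M^{(1)}(\UU_{F^\ast}(n/k))-\gamma_1\}$ is bounded, then $\sqrt k(\wh\gamma_1-\gamma_1)$ is asymptotically normal with mean zero and variance
\[
\frac{\gamma_1^2}{1+\pi}\int_0^\infty e^{-(1-\pi)y}\Big\{y-1+\Big(1-\frac1\rho\Big)\Big(\frac{y^2}2-2y+1\Big)\Big\}^2dy .
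\]
\end{corollary}

\noindent Without \eqref{mono} the converse fails, and so does the bound \eqref{rate}.

\begin{theorem}\label{T3}
Let $\varrho$ belong to the first family, with any $\alpha$, and let $\gamma_1>0$. There is an absolutely continuous df $F$, with $\Fb$ regularly varying with index $-1/\gamma_1$, that has the following properties.
\begin{itemize}
\item[$(i)$] $M^{(1)}(z)-\gamma_1\sim-\gamma_1^2/\log z$, so that \eqref{2RV} fails for every $\rho_1<0$.
\item[$(ii)$] $\varrho(z)\to\rho$ as $z\to\infty$ outside a set of logarithmic density zero.
\item[$(iii)$] Let $G$ satisfy \eqref{RV}, and let $\ell_n$ be intermediate with $\ell_n/\log^4(n/\ell_n)\to\infty$. Then $\wh\rho_1\toP\rho$ along some integers $\upsilon_n=\ell_n\{1+O(\log^{-2}(n/\ell_n))\}$.
\end{itemize}
\end{theorem}

\noindent The choice $\ell_n=n^{1-\epsilon}$ shows that the condition $\upsilon_{n+1}/\upsilon_n\to1$, which suffices at first order, does not suffice here. Next, let $\omega_n\le\log n$ increase to infinity arbitrarily slowly and take $\ell_n=\omega_n^2\log^4n$. Then $\upsilon_n=\ell_n+O(\omega_n\sqrt{\ell_n})$. Hence the remainder in \eqref{mono} cannot be multiplied by any sequence tending to infinity.

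\section{\textbf{Illustrative examples}}

\noindent The first-order condition on $F$ cannot be dropped. Let $\Fb(z)=(\log z)^{-10}$ for $z\ge e$. For $\beta=2,3,4$, the ratio $\Delta^{(\beta)}/(M^{(1)})^\beta$ equals $1/8$, $25/56$ and $131/112$ respectively, at every threshold. Hence $S^{(2)}\equiv917/1250$, which lies in the range $(2/3,3/4)$ of $s_2$. Thus $\varrho$ is a negative constant, although the tail is slowly varying.

A polynomial rate of approach to the Pareto law does not make the estimators converge. Let $\Fb(z)=z^{-1}\{1+z^{-1}(2+\sin\log z)\}$ for large $z$. Direct integration gives
\[
M^{(1)}(z)-1=z^{-1}\{-1+(\cos\log z-3\sin\log z)/5+o(1)\}.
\]
This bias has constant sign and exact order $1/z$, but its absolute value is not regularly varying. So \eqref{2RV} fails, by Lemma \ref{L2}$(ii)$. By Theorem \ref{T2}, no low-order estimator has a negative limit along any nondecreasing intermediate sequence.

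Finally, we describe the tail in Theorem \ref{T3} for $\alpha=2$, $\gamma_1=1$ and $\rho=-1$. The function $\Delta^{(2)}(z)\log^2z$ switches faster and faster, asymptotically between the two values $-\frac12\pm\frac12\sqrt{75/7}$. Both give $S^{(2)}\to17/25=s_2(-1)$. The failure of \eqref{2RV} is visible in $S^{(2)}$ only during the switches. A sequence satisfying \eqref{mono} cannot jump over them, whereas a slightly rougher one can.

\section{\textbf{Proofs}}

\noindent We work on the logarithmic scale, and $c,c'$ denote positive constants that may change from line to line. Put $T_0(x):=\Fb(e^{\gamma_1x})$, $T_1(x):=\int_x^\infty T_0$, $T_2(x):=\int_x^\infty T_1$ and $T^\ast(x):=\Fb^\ast(e^{\gamma_1x})$. Define
\[
m_\beta(x):=\frac{M^{(\beta)}(e^{\gamma_1x})}{\gamma_1^\beta\Gamma(\beta+1)}=\int_0^\infty\frac{y^{\beta-1}}{\Gamma(\beta)}\frac{T_0(x+y)}{T_0(x)}\,dy,\qquad
N_\beta:=\frac{m_\beta-m_1^\beta}{\beta-1}\quad(\beta\ne1).
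\]
Potter's inequalities give $m_\beta(x)\to1$. Everything will be expressed through
\[
q:=T_2/T_1\qquad\text{and}\qquad u:=q'=T_0T_2/T_1^2-1=N_2/m_1^2 .
\]
These functions are continuous, $q\to1$, $u\to0$, and
\begin{equation}\label{rep}
m_1=q/(1+u),\qquad T_0=(1+u)T_2/q^2,\qquad(\log T_2)'=-1/q .
\end{equation}
Let $h_\beta(y):=\int_y^\infty(t-y)t^{\beta-3}e^{-t}dt$ and $d_\beta:=(\beta-2)/\Gamma(\beta)$. The kernel $h_\beta$ is positive and decreasing, and it is $O(e^{-y/2})$ at infinity. It is bounded if $\beta>1$, and of exact order $y^{\beta-1}$ near zero if $\beta<1$. Its transform $\widetilde h_\beta(\lambda):=\int_0^\infty e^{\lambda y}h_\beta(y)dy$ is finite for $\lambda<1$ and increases strictly from $\widetilde h_\beta(-\infty)=0$. We use the tilde in the same sense for measures. Set
\begin{gather*}
H_\beta\varphi(x):=\int_0^\infty h_\beta(y)\varphi(x+y)\,dy,\qquad \mathcal W\varphi(x):=\int_0^\infty e^{-y/2}\varphi(x+y)\,dy,\\
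K_\beta\varphi:=\varphi+d_\beta H_\beta\varphi,\qquad\kappa_\beta:=1+d_\beta\widetilde h_\beta,\qquad D_\beta^r\varphi:=H_\beta\varphi-\widetilde h_\beta(r)\varphi .
\end{gather*}

To treat both families at once, let $(a,b):=(\alpha+1,2\alpha)$ for the first and $(a,b):=(3,3)$ for the second. Then $a>1$, and either $2<a\le b$ or $b<a<2$. Low order means $a\le3$. Put
\[
\Sigma:=N_2N_b/N_a^2,\qquad\sigma:=\kappa_b/\kappa_a^2,\qquad\sigma_0:=\sigma(\rho).
\]
By Lemma \ref{L1}, $\sigma'<0$ on $(-\infty,0)$ and $0<\sigma_0<1$. For the first family, $S^{(\alpha)}=(2\alpha-1)\alpha^{-2}\Sigma$ and $s_\alpha=(2\alpha-1)\alpha^{-2}\sigma$. For the second, the mean value theorem gives $1+1/R^{(\tau)}=(4/3+o(1))N_3/N_2$, and $\varrho=\rho$ is the same as $1+1/R^{(\tau)}=4\kappa_3(\rho)/3$. In both cases,
\begin{equation}\label{reduce}
\varrho\to\rho\quad\Longleftrightarrow\quad\Sigma\to\sigma_0 .
\end{equation}
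We write $\wh m_\beta$, $\wh N_\beta$ and $\wh\Sigma$ for the quantities computed from $M_n^{(\beta)}(\upsilon)$, and we put $\wh x_n:=\gamma_1^{-1}\log X_{n-\upsilon:n}$. Since $\wh m_\beta\toP1$ by Lemma \ref{L4}, the equivalence \eqref{reduce} also holds in probability for $\wh\rho_1$ and $\wh\Sigma$.

\subsection{\textbf{Proof of Theorem \ref{T1}}}

We prove a stronger statement, which requires convergence only along a fine enough sequence of thresholds.

\begin{proposition}\label{P}
Let $F$ be as in Theorem \ref{T1}. Suppose that $x_j\uparrow\infty$, that $\Sigma(x_j)\to\sigma_0$, and that
\begin{equation}\label{fine}
\delta_j:=\log\frac{T_0(x_j)}{T_0(x_{j+1})}=o\big(\min\{|u(x_j)|,|u(x_{j+1})|\}\big).
\end{equation}
Then \eqref{rate} holds. If $a\le3$, then \eqref{2RV} holds with $\rho_1=\rho$.
\end{proposition}

\noindent This implies the theorem. Indeed, if $\Sigma(x)\to\sigma_0$, then the continuous function $u$ eventually has no zeros. Subdividing each interval $[i,i+1]$ finely enough gives a sequence that satisfies \eqref{fine}. In the other direction, \eqref{2RV} gives $\Sigma\to\sigma_0$ by Lemma \ref{L2}$(ii)$.

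\begin{proof}[Proof of Proposition \ref{P}]
\emph{Step 1: the sign of $u$.} We have $\log(1+u)=\log T_0+\log(T_2/T_1^2)$, and the last term has derivative $2/m_1-1/q\to1$. So, for large $j$ and $x_j\le x\le x'\le x_{j+1}$,
\[
\log(1+u(x'))-\log(1+u(x))\ge(x'-x)/2-\delta_j .
\]
It follows that $x_{j+1}-x_j\to0$ and that $u(x_j)-2\delta_j\le u(x)\le u(x_{j+1})+2\delta_j$. By \eqref{fine}, $u(x_j)>0$ then forces $u(x_{j+1})>0$, so the signs of the $u(x_j)$ are eventually constant. The same bounds show that $u(x)$ has this sign for all large $x$.

Multiplying $u$ and all the $N_\beta$ by that sign affects neither $\Sigma$ nor Lemma \ref{L2}$(i)$, so we may take $u>0$. Then $u$ is integrable at infinity, because $q$ converges. Also, on $[x_j,x_{j+1}]$,
\begin{equation}\label{between}
(1-o(1))\min\{u(x_j),u(x_{j+1})\}\le u\le(1+o(1))\max\{u(x_j),u(x_{j+1})\}.
\end{equation}
Put $W:=\mathcal Wu$, $U(x):=\int_x^\infty u$ and $u^\ast(x):=\sup_{y\ge0}e^{-y/2}u(x+y)<\infty$.\medskip

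\emph{Step 2: an upper bound.} We have $H_au\le cW$. Splitting $h_b$ near zero gives $H_bu\le\eta u^\ast+c_\eta W$ for every $\eta>0$. The ratio $u/(W+H_bu)$ is bounded along $(x_j)$, since otherwise Lemma \ref{L2}$(i)$ would give $\Sigma\to1\ne\sigma_0$ along a subsequence. Hence $u(x_j)\le u^\ast(x_j)/4+cW(x_j)$ for large $j$. The functions $e^{-x/2}u^\ast(x)$ and $e^{-x/2}W(x)$ are nonincreasing, so \eqref{between} yields
\[
u^\ast(x_j)\le2\sup_{i\ge j}e^{-(x_i-x_j)/2}u(x_i)\le u^\ast(x_j)/2+2cW(x_j).
\]
Thus $u^\ast(x_j)=O(W(x_j))$. Now $W'=W/2-u$, and translation is continuous in $L^1(e^{y/2}dy)$, a space that contains $h_\beta$. Therefore, uniformly for $x\in[x_j,x_{j+1}]$,
\begin{equation}\label{slow}
W(x)\sim W(x_j),\qquad H_\beta u(x)=H_\beta u(x_j)+o(W(x_j)).
\end{equation}
In particular $u^\ast=O(W)$ and $N_\beta=K_\beta u+o(W)$ as $x\to\infty$ through all real values.\medskip

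\emph{Step 3: the equation at every threshold.} Let $\Phi(B_a,B_b)$ be the larger root $t$ of
\begin{equation}\label{quad}
t(t+B_b)=\sigma_0(t+B_a)^2 .
\end{equation}
As $0<\sigma_0<1$, the function $\Phi$ is continuous and positively homogeneous. When $B_a\neq0$, it is positive and the other root is negative.

Let $(t,B_a,B_b)$ be a limit point of the bounded vector $(u,d_aH_au,d_bH_bu)/W$ along $(x_j)$. It satisfies \eqref{quad} with $t\ge0$. If $B_a=0$, then $\int_0^{y_0}u(x_j+y)dy=o(W(x_j))$ along the subsequence, for every $y_0$. Together with $u^\ast=O(W)$, this gives $B_b=0$ and hence $t=0$. So $t=\Phi(B_a,B_b)$ in every case. This proves
\begin{equation}\label{asym}
u=\Phi(d_aH_au,d_bH_bu)+o(W)
\end{equation}
along $(x_j)$. By \eqref{slow} we get $u(x_{j+1})=u(x_j)+o(W(x_j))$. By \eqref{between}, $u=u(x_j)+o(W(x_j))$ on all of $[x_j,x_{j+1}]$. Hence \eqref{asym} holds as $x\to\infty$ through all real values.

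For real $\theta$, define $L_\theta\varphi:=K_b\varphi-2\sigma_0\theta K_a\varphi+\sigma_0\theta^2\varphi$. At $x_j$, for large $j$,
\begin{equation}\label{square}
N_b-2\Sigma\theta N_a+\Sigma\theta^2N_2=\Sigma\,(N_a-\theta N_2)^2/N_2\ge0 .
\end{equation}
The same interpolation therefore gives, for each fixed $\theta$,
\begin{equation}\label{tangent}
L_\theta u\ge-o(W)\qquad\text{as }x\to\infty .
\end{equation}

\emph{Step 4: the rate of decay.} Fix $\lambda_0\in(\rho,0]$ and take $\theta=\kappa_a(\lambda_0)$. The operator $L_\theta+\epsilon\mathcal W$ has the form $\varphi\mapsto\int\varphi(\cdot+y)\zeta(dy)$, for a signed measure $\zeta$ on $[0,\infty)$ with $\int e^{y/4}|\zeta|(dy)<\infty$. For small $\epsilon>0$,
\[
\widetilde\zeta(\lambda_0)=\theta^2(\sigma(\lambda_0)-\sigma_0)+\epsilon/(1/2-\lambda_0)<0 .
\]
So there are $\eta\in(0,1/4)$ and $y_0$ such that $\int_{[0,t]}e^{\lambda y}\zeta(dy)\le-\eta$ whenever $t\ge y_0$ and $|\lambda-\lambda_0|\le\eta$. Take such a $\lambda$ for which $J_\lambda(x):=\int_x^\infty e^{-\lambda t}u(t)dt$ is finite. By \eqref{tangent} and Fubini's theorem, for large $x$,
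\begin{align*}
0&\le\int_x^\infty e^{-\lambda s}(L_\theta u+\epsilon W)(s)\,ds
=\int_0^\infty e^{-\lambda(x+t)}u(x+t)\int_{[0,t]}e^{\lambda y}\zeta(dy)\,dt\\
&\le c\{J_\lambda(x)-J_\lambda(x+y_0)\}-\eta J_\lambda(x+y_0),
\end{align*}
where $c$ does not depend on $\lambda$. Thus $J_\lambda(x+y_0)\le\frac{c}{c+\eta}J_\lambda(x)$. Consequently $J_{\lambda-\delta}$ is finite for some $\delta>0$ that does not depend on $\lambda$.

Since $J_0$ is finite, $\lambda_\ast:=\inf\{\lambda:J_\lambda<\infty\}\le0$. If $\lambda_\ast>\rho$, taking $\lambda_0=\lambda_\ast$ and letting $\lambda\downarrow\lambda_\ast$ gives a contradiction. So $J_\lambda$ is finite for all $\lambda>\rho$. The last inequality, with $\lambda_0=\lambda$, now shows that for each $\lambda\in(\rho,0]$ and all large $x$,
\begin{equation}\label{decay}
\int_0^\infty e^{-\lambda y}u(x+y)\,dy\le c_\lambda\int_0^{y_\lambda}u(x+y)\,dy .
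\end{equation}
The case $\lambda=0$ gives $W\le U\le cH_au\le c'W$. Hence $(d_aH_au,d_bH_bu)/W$ stays in a compact set on which $\Phi>0$, and \eqref{asym} yields
\begin{equation}\label{comparable}
u\asymp W\asymp U .
\end{equation}
For $\lambda\in(\rho,0)$ we have $U(x)\le e^{\lambda x}J_\lambda(x)$. So $u$ and $|q-1|=U$ are $O(e^{\lambda x})$, and \eqref{rate} follows from \eqref{rep}.\medskip

\emph{Step 5: the limit equation.} Let $t_i\to\infty$ and $f_i:=u(t_i+\cdot)/U(t_i)$. By \eqref{comparable}, $-(\log U)'$ lies between two positive constants. Hence, on each right half-line, the $f_i$ are eventually dominated by a fixed decreasing exponential. The functions $H_af_i$ and $H_bf_i$ are therefore bounded and equicontinuous there. By \eqref{asym} and the Arzel\`a--Ascoli theorem, a subsequence of $(f_i)$ converges locally uniformly to a continuous function $f$. By dominated convergence,
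\begin{equation}\label{limit}
f\,K_bf=\sigma_0(K_af)^2\quad\text{on }\mathbb{R},\qquad\int_0^\infty f=1 .
\end{equation}
Also $f(x)\asymp\int_x^\infty f$ on $\mathbb{R}$, which implies $f>0$ and $\inf H_\beta f/f>0$ for every $\beta$. By \eqref{decay} and Fatou's lemma, $\int_0^\infty e^{-\lambda y}f(y)dy<\infty$ for all $\lambda>\rho$.\medskip

\emph{Step 6: uniqueness when $a\le3$.} Put $\beta:=\min(a,b)\le3$ and $\beta':=\max(a,b)$. We first show that $D:=D_\beta^\rho f$ is nonnegative. If it is not, then $\inf H_\beta f/f=\widetilde h_\beta(r)$ for some $r<\rho$. Thus $D_\beta^rf\ge0$, and Lemma \ref{L3} gives $D_{\beta'}^rf\ge0$. There are two cases.
\begin{itemize}
\item If $2<a\le b$, then $d_a,d_b>0$. Hence $\inf K_af/f=\kappa_a(r)>0$ and $K_bf/f\ge\kappa_b(r)$.
\item If $b<a<2$, then $d_a,d_b<0$. Hence $\sup K_bf/f=\kappa_b(r)$ and $K_af/f\le\kappa_a(r)$. Moreover $\kappa_a(1)=\kappa_b(1)=0$, so $K_a=d_aD_a^1$ and $K_b=d_bD_b^1$. Since $K_bf\ge0$ by \eqref{limit}, Lemma \ref{L3} at the point $1$ gives $K_af\ge0$.
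\end{itemize}
In both cases \eqref{limit} yields $\kappa_b(r)\le\sigma_0\kappa_a(r)^2$, that is, $\sigma(r)\le\sigma(\rho)$. This contradicts Lemma \ref{L1}, so $D\ge0$.

We next show that $D=0$. Take $\theta=\kappa_a(\rho)$, and let $\mu$ be the measure of Lemma \ref{L3} for $r=\rho$. Since $\kappa_b(\rho)=\sigma_0\theta^2$, we have
\[
L_\theta=d_bD_b^\rho-2\sigma_0\theta d_aD_a^\rho=c_1D_{\beta'}^\rho-c_2D_\beta^\rho,
\]
with $c_1,c_2>0$ in both cases. As in \eqref{square}, equation \eqref{limit} gives $L_\theta f\ge0$. In other words,
\begin{equation}\label{sub}
c_2D(t)\le c_1\int D(t+y)\,\mu(dy),\qquad t\in\mathbb{R}.
\end{equation}
On the other hand, applying $L_\theta$ to $x\mapsto e^{\lambda x}$ shows that
\[
\{c_1\widetilde\mu(\lambda)-c_2\}\{\widetilde h_\beta(\lambda)-\widetilde h_\beta(\rho)\}
=(\sigma(\lambda)-\sigma_0)\kappa_a(\lambda)^2+\sigma_0(\kappa_a(\lambda)-\theta)^2 .
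\]
Because $\sigma'(\rho)<0$, the right side is negative for $\lambda$ slightly above $\rho$. Fix such a $\lambda$, so that $c_1\widetilde\mu(\lambda)<c_2$. For any $x$, the integral $I:=\int_x^\infty e^{-\lambda t}D(t)dt$ is finite, since $0\le D\le H_\beta f$. Integrating \eqref{sub} gives $c_2I\le c_1\widetilde\mu(\lambda)I$. Hence $I=0$ and $D\equiv0$.

Lemma \ref{L3}, applied to the pair $(\beta,3)$, now gives $H_3f=f/(1-\rho)$. As $h_3(y)=e^{-y}$, we get $(H_3f)'=H_3f-f=\rho H_3f$. Therefore $f(x)=|\rho|e^{\rho x}$. The limit does not depend on the subsequence, so $u(t+y)/u(t)\to e^{\rho y}$ as $t\to\infty$. Lemma \ref{L2}$(ii)$ completes the proof.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{T2}}}

The variable $T^\ast(\wh x_n)$ is the $(\upsilon+1)$th smallest of $n$ independent uniform variables. Hence
\begin{equation}\label{order}
nT^\ast(\wh x_n)/\upsilon=1+O_\PP(\upsilon^{-1/2}).
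\end{equation}
With $x_n^\circ:=\gamma_1^{-1}\log\UU_{F^\ast}(n/\upsilon)$, regular variation of $\Fb^\ast$ gives $\wh x_n-x_n^\circ\toP0$. Let $\mathcal B:=\{2,a,b\}$ and $\xi_n:=\big(\sqrt\upsilon(\wh N_\beta-N_\beta(\wh x_n))\big)_{\beta\in\mathcal B}$. By Lemma \ref{L4}, the conditional law of $\xi_n$ given $\wh x_n$ converges in probability to the law of a nonsingular Gaussian vector $\xi$.

Assume $(ii)$. By Lemma \ref{L2}$(ii)$, $\sqrt\upsilon|u(\wh x_n)|\toP\infty$ and $\wh N_\beta/u(\wh x_n)\toP\kappa_\beta(\rho)$. So $\wh\Sigma\toP\sigma_0$, which is $(i)$.

Now assume $(i)$, so that $\wh\Sigma\toP\sigma_0$. By \eqref{mono}, \eqref{order} and Markov's inequality, there are $c$ and $\epsilon_n\to0$ such that, for large $n$, the variable $\wh x_n$ takes with positive probability a value $y$ with these three properties:
\begin{itemize}
\item $|\log(nT^\ast(y)/\ell_n)|\le c\,\ell_n^{-1/2}$;
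\item the law of $\xi_n$ given $\wh x_n=y$ is within Prokhorov distance $\epsilon_n$ of that of $\xi$;
\item $\PP(|\wh\Sigma-\sigma_0|\le\epsilon_n\mid\wh x_n=y)\ge1-\epsilon_n$.
\end{itemize}
Choose one such value $y_n$ for each large $n$. Then $y_n\to\infty$. Put $\theta_{n,\beta}:=\sqrt\upsilon N_\beta(y_n)$. Conditionally on $\wh x_n=y_n$,
\[
\wh\Sigma=\prod_{\beta\in\mathcal B}(\theta_{n,\beta}+\xi_{n,\beta})^{e_\beta},
\]
where the exponents are $(1,-2,1)$ for the first family and $(1,-1)$ for the second.

We claim that $|\theta_{n,\beta}|\to\infty$ for every $\beta\in\mathcal B$. Otherwise, along a subsequence, the coordinates in a nonempty set $\mathcal B_0$ have finite limits $\theta_\beta$, while the others tend to infinity in absolute value. Then $\log|\wh\Sigma|$, minus a deterministic sequence, converges in conditional law to $\sum_{\beta\in\mathcal B_0}e_\beta\log|\theta_\beta+\xi_\beta|$. This variable is finite and nondegenerate, because $\xi$ is nonsingular. That is incompatible with the third property, and the claim follows. Consequently $\wh\Sigma/\Sigma(y_n)\to1$ in conditional probability, and
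\begin{equation}\label{good}
\Sigma(y_n)\to\sigma_0,\qquad\sqrt{\ell_n}\,|u(y_n)|\to\infty .
\end{equation}

Let $x_1<x_2<\cdots$ be the successive strict record values of $(y_n)$. If $x_j=y_{n'}$ and $x_{j+1}=y_{n+1}$, then $n'\le n$ and $y_n\le x_j$. The ratio $T^\ast/T_0$ is nonincreasing, since $p\Fb^\ast(z)/\Fb(z)=\EE[\Gb(\mathbf X)\mid\mathbf X>z]$. Therefore
\[
0\le\delta_j\le\log\frac{T^\ast(y_n)}{T^\ast(y_{n+1})}\le\frac1n-\log\frac{\ell_{n+1}}{\ell_n}+\frac{2c}{\sqrt{\ell_n}} .
\]
As $\ell_n$ is nondecreasing, it follows that $\ell_{n+1}/\ell_n\to1$ along these $n$, and that $\delta_j=O(\ell_{n+1}^{-1/2})$. This bound is also $O(\ell_{n'}^{-1/2})$, so \eqref{good} implies \eqref{fine}. Proposition \ref{P} gives \eqref{rate}, and it gives \eqref{2RV} with $\rho_1=\rho$ if $\varrho$ is of low order. In that case $y_n-x_n^\circ\to0$ and Lemma \ref{L2}$(ii)$ show that $|A_0(n/\upsilon)|\asymp|u(y_n)|$. Thus $\sqrt\upsilon|A_0(n/\upsilon)|\to\infty$ by \eqref{good}.\qed

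\subsection{\textbf{Proof of Corollary \ref{C1}}}

By Theorem \ref{T2}, condition \eqref{2RV} holds with $\rho_1=\rho$. Compute $\wh m_1$, $\wh N_2$ and $\wh x_n$ with $k$ in place of $\upsilon$, so that $\wh\gamma_1/\gamma_1=\wh m_1+(1-1/\wh\rho_1)\wh N_2/\wh m_1$. Lemma \ref{L2}$(ii)$ gives $\sqrt k\,u(\wh x_n)=O_\PP(1)$ and $m_1-1+(1-1/\rho)N_2=o(u)$. By Lemma \ref{L4}, $\sqrt k\wh N_2=O_\PP(1)$. Hence
\[
\sqrt k(\wh\gamma_1/\gamma_1-1)=\sqrt k\{\wh m_1-m_1(\wh x_n)\}+(1-1/\rho)\sqrt k\{\wh N_2-N_2(\wh x_n)\}+o_\PP(1).
\]
Lemma \ref{L4} and the delta method give the stated limit.\qed

\subsection{\textbf{Proof of Theorem \ref{T3}}}

Take $B_\beta:=\kappa_\beta(0)-1=\beta/2-1$, so that $B_2=0$ and $B_b=2B_a\ne0$. The left side of \eqref{quad} is smaller than the right side at $t=0$. It is also smaller at $t=1$, because $\sigma(0)<\sigma_0$. So the roots satisfy $t_-<0<1<t_+$. Substitution shows that neither root equals $-B_a$.

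Let $\phi_0$ be a $1$-periodic function with values $t_\pm$, two jumps per period and mean $1$. Near a large $x$, consecutive jumps of $x\mapsto\phi_0(x^2)$ are at distance $\asymp1/x$. Replace the jump at each large point $s$ by linear interpolation on $[s,s+3(t_+-t_-)s^{-2}]$. Call the resulting function $\phi$, and let $\mathcal E$ be the union of these intervals. Both the measure of $\mathcal E\cap[x,x+y]$ and $\int_x^{x+y}(\phi-1)$ are $O((1+y)/x)$. Put $u(x):=\phi(x)/x^2$. Then $|u'|\le1/3+o(1)$ almost everywhere, and
\begin{equation}\label{average}
\int_x^\infty u\sim1/x,\qquad x^2H_\beta u(x)\to\widetilde h_\beta(0).
\end{equation}

For $x\ge x_0$, with $x_0$ large, define $q:=1-\int_x^\infty u$, $T_2:=c\exp(-\int_{x_0}^x1/q)$ and $T_0:=T_2''=(1+u)T_2/q^2$. Choose $c$ so that $T_0(x_0)=1$, and let $T_0=1$ to the left of $x_0$. Almost everywhere on $[x_0,\infty)$,
\[
-T_0'/T_0=(1+2u)/q-u'/(1+u)\in[1/2,2].
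\]
Hence $\Fb(z):=T_0(\gamma_1^{-1}\log z)$ defines an absolutely continuous df, whose functions $q$ and $u$ are those just constructed. Its tail is regularly varying with index $-1/\gamma_1$, since $q\to1$ and $u\to0$. By \eqref{rep} and \eqref{average}, $m_1(x)-1\sim-1/x$. With Lemma \ref{L2}$(ii)$, this proves $(i)$.

Lemma \ref{L2}$(i)$ and \eqref{average} give $x^2N_\beta(x)=\phi(x)+B_\beta+o(1)$. Outside $\mathcal E$ we have $\phi=t_\pm$. So $\Sigma\to\sigma_0$ there, and $|N_\beta(x)|\asymp x^{-2}$ for $\beta\in\{2,a,b\}$. This proves $(ii)$.

The hazard rate of $T^\ast$ is $1+\pi+o(1)$ times that of $T_0$, so $\log T^\ast$ is bi-Lipschitz near infinity. Let $s_n$ solve $nT^\ast(s_n)=\ell_n$. Then $s_n\asymp\log(n/\ell_n)$ and $\ell_n^{-1/2}=o(s_n^{-2})$. Choose $s_n'=s_n+O(s_n^{-2})$ at distance at least $s_n^{-2}$ from $\mathcal E$, and put $\upsilon_n:=[nT^\ast(s_n')]=\ell_n\{1+O(s_n^{-2})\}$. By \eqref{order}, $\wh x_n-s_n'=o_\PP(s_n^{-2})$, so $\PP(\wh x_n\in\mathcal E)\to0$. By Lemma \ref{L4}, $\wh N_\beta-N_\beta(\wh x_n)=o_\PP(s_n^{-2})$. Hence $\wh\Sigma\toP\sigma_0$, which proves $(iii)$.\qed

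\section{\textbf{Appendix}}

\noindent For a function $\varphi$ and $y\ge0$, put
\[
\Lambda_0\varphi(x,y):=\varphi(x+y)+(y-1)\varphi(x)+\int_0^y(y-t-2)\varphi(x+t)\,dt .
\]
If $\varphi(x)=e^{\lambda x}$ with $\lambda\ne0$, then
\begin{equation}\label{expo}
\Lambda_0\varphi(0,y)=(1-1/\lambda)^2(e^{\lambda y}-1)+(1-1/\lambda)y .
\end{equation}

\begin{lemma}\label{L1}
Let $\beta>0$, $\beta\ne1$. If $\varphi$ is continuous and $O(e^{\lambda x})$ at infinity for some $\lambda<1$, then
\begin{equation}\label{kernel}
\int_0^\infty\frac{y^{\beta-1}e^{-y}}{\Gamma(\beta)}\Lambda_0\varphi(x,y)\,dy=(\beta-1)K_\beta\varphi(x).
\end{equation}
For $\lambda<1$ and $w:=1/(1-\lambda)$,
\begin{equation}\label{kappa}
\kappa_\beta(\lambda)=\frac{w^\beta-1-\beta(w-1)}{(\beta-1)(w-1)^2}=\beta\int_0^1(1-t)(1-t+tw)^{\beta-2}dt,
\end{equation}
the quotient being understood as a limit at $\lambda=0$. If $\beta<2$, then $\widetilde h_\beta(1)<\infty$ and $\kappa_\beta(1)=0$. Finally, $\sigma(-\infty)=1$ and $\sigma'<0$ on $(-\infty,0)$.
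\end{lemma}

\begin{proof}
Let $g(t):=t^{\beta-1}e^{-t}/\Gamma(\beta)$. By Fubini's theorem, the left side of \eqref{kernel} equals $(\beta-1)\varphi(x)+\int_0^\infty\chi(t)\varphi(x+t)dt$, where $\chi(t):=g(t)+\int_t^\infty(y-t-2)g(y)dy$. Now $\chi''=g''+2g'+g=(\beta-1)d_\beta h_\beta''$, and both $\chi$ and $h_\beta$ vanish at infinity. This proves \eqref{kernel}.

Inserting \eqref{expo}, with $1-1/\lambda=-1/(w-1)$, gives the first equality in \eqref{kappa}. The second is Taylor's formula. The statement at $\lambda=1$ follows by monotone convergence. Also $\sigma(-\infty)=1$, because $\kappa_\beta(-\infty)=1$.

For the second family, $\sigma=1/(1+w/2)$ has a negative derivative. For the first, put $V(t):=1-t+tw$, and let $\EE_\beta$ denote expectation under the density proportional to $(1-t)V(t)^{\beta-2}$ on $(0,1)$. By \eqref{kappa},
\[
\frac{d}{dw}\log\sigma=2(\alpha-1)\big\{\EE_b[t/V]-\EE_a[t/V]\big\}
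=2(\alpha-1)\frac{\operatorname{Cov}_a(t/V,V^{\alpha-1})}{\EE_a[V^{\alpha-1}]} .
\]
When $w<1$, the function $t/V$ is strictly increasing in $t$ and $(\alpha-1)V^{\alpha-1}$ is strictly decreasing. So the derivative is negative.
\end{proof}

\noindent The monotonicity of $s_\alpha$ is due to Gomes et al.\ (2002). The consequences of \eqref{2RV} in part $(ii)$ of the next lemma are also known (Haouas et al., 2016, Lemma 5.1), and we recall their short proof.

\begin{lemma}\label{L2}
Let $F$ be as in Theorem \ref{T1}, and let $\beta>0$, $\beta\ne1$.
\begin{itemize}
\item[$(i)$] $N_\beta=K_\beta u+o(|u|+\mathcal W|u|+H_\beta|u|)$ as $x\to\infty$.
\item[$(ii)$] Condition \eqref{2RV} holds with $\rho_1=\rho$ if and only if $u$ eventually has constant nonzero sign and $u(x+y)/u(x)\to e^{\rho y}$, locally uniformly in $y$. In that case
\[
N_\beta\sim\kappa_\beta(\rho)u,\qquad m_1-1\sim(1/\rho-1)u,\qquad A_F(1/T_0)\sim\gamma_1(1-\rho)^2u/\rho .
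\]
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $\Lambda(x,y):=\log\{T_0(x+y)/T_0(x)\}+y/m_1(x)$. By \eqref{rep},
\[
\Lambda(x,y)=\log\frac{1+u(x+y)}{1+u(x)}+\frac{yu(x)}{q(x)}+\int_0^y\Big\{\frac{y-t}{q(x+t)^2}-\frac2{q(x+t)}\Big\}u(x+t)\,dt .
\]
Put $\Lambda^\ast:=|u(x+y)|+(y+2)\{|u(x)|+\int_0^y|u(x+t)|dt\}$. Uniformly in $y\ge0$, we have $|\Lambda_0u|\le\Lambda^\ast$ and $\Lambda=\Lambda_0u+o(\Lambda^\ast)$. Potter's inequalities also give $\Lambda=o(1+y)$ uniformly. Since $|e^\Lambda-1-\Lambda|\le\Lambda^2e^{|\Lambda|}$ and $m_1\to1$, we obtain
\[
\frac{T_0(x+y)}{T_0(x)}-e^{-y/m_1(x)}=e^{-y}\Lambda_0u(x,y)+o(1)\,e^{-3y/4}\Lambda^\ast,
\]
uniformly in $y\ge0$. Integrate against $y^{\beta-1}/\Gamma(\beta)$. The left side becomes $(\beta-1)N_\beta$, and the main term is given by \eqref{kernel}. The remainder has the stated order, because $y^{\beta-1}e^{-3y/4}\le c\{h_\beta(y)+e^{-y/2}\}$ and $\int_t^\infty(y+2)y^{\beta-1}e^{-3y/4}dy\le ce^{-t/2}$.

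$(ii)$ By Theorem 2.3.9 of de Haan and Ferreira (2006), condition \eqref{2RV} with $\rho_1=\rho$ is equivalent to
\begin{equation}\label{tail2}
e^yT_0(x+y)/T_0(x)-1=A(x)\{(e^{\rho y}-1)/\rho+o(1)\},\qquad y\in\mathbb{R},
\end{equation}
where $A\sim A_F(1/T_0)/\gamma_1$. By the same theorem, the left side is then $O(|A(x)|e^{y/2})$ uniformly in $y\ge0$. Under \eqref{2RV}, dominated convergence thus gives $m_\beta=1+A\{(w^\beta-1)/\rho+o(1)\}$, with $w=1/(1-\rho)$. Hence $u\sim N_2\sim\rho A/(1-\rho)^2$. The stated properties follow from \eqref{kappa} and the regular variation of $|A_F|$.

Conversely, assume the condition on $u$. Karamata's theorem gives $q-1=-\int_x^\infty u\sim u/\rho$, so $1-1/m_1\sim(1/\rho-1)u$ by \eqref{rep}. For fixed $y>0$, the expansion of $\Lambda$ and \eqref{expo} give
\[
\log\frac{T_0(x+y)}{T_0(x)}+y=\Lambda(x,y)+y\Big(1-\frac1{m_1(x)}\Big)=u(x)\{(1-1/\rho)^2(e^{\rho y}-1)+o(1)\}.
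\]
Exchanging $x$ and $x+y$ extends the resulting expansion to $y<0$. So \eqref{tail2} holds with $A=(1-\rho)^2u/\rho$.
\end{proof}

\noindent The next proof adapts to convolutions a theorem of Jurkat (1954) on quotients of power series, which extends Kaluza's sign criterion (see Baricz et al., 2011, Theorem 4.4). The restriction $\alpha\le2$ comes only from the log-convexity used here.

\begin{lemma}\label{L3}
Let $0<\beta\le\beta'$ with $\beta\le3$. Suppose that $r<1$, or that $r=1$ and $\beta'<2$. There is a nonnegative measure $\mu$ on $[0,\infty)$, with $\widetilde\mu(\lambda)<\infty$ for $\lambda<1$, such that
\[
\widetilde h_{\beta'}(\lambda)-\widetilde h_{\beta'}(r)=\widetilde\mu(\lambda)\{\widetilde h_\beta(\lambda)-\widetilde h_\beta(r)\},\qquad\lambda<1 .
\]
Consequently $D_{\beta'}^r\varphi(x)=\int D_\beta^r\varphi(x+y)\mu(dy)$ for every continuous $\varphi$ that is bounded on right half-lines.
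\end{lemma}

\begin{proof}
Let $g_\beta(y):=\int_0^\infty e^{rs}h_\beta(y+s)ds$, and define $g_{\beta'}$ likewise. These functions are positive, decreasing and locally absolutely continuous on $[0,\infty)$. For $\lambda<1$, the transform $\widetilde g_\beta(\lambda)$ is finite and $\widetilde h_\beta(\lambda)-\widetilde h_\beta(r)=(\lambda-r)\widetilde g_\beta(\lambda)$, and similarly for $\beta'$. It is therefore enough to find $\mu\ge0$ with $g_{\beta'}=\mu\ast g_\beta$. The first assertion then follows from Tonelli's theorem, and the second from the uniqueness of Laplace transforms.

Write $g:=g_\beta$. It is a mixture of translates of $t^{\beta-3}e^{-t}$, so it is log-convex. Thus $\chi:=-g'/g$ is nonnegative and nonincreasing. If the ratio of two positive functions is nondecreasing, so is the ratio of their integrals over $(y,\infty)$. Applying this three times, starting from $t^{\beta'-\beta}$, shows that $g_{\beta'}/g$ is nondecreasing.

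Put $\mu_0:=g_{\beta'}(0)/g(0)$ and $f:=g_{\beta'}-\mu_0g$. The Volterra equation $g(0)\psi=f'-\psi\ast g'$ has a locally integrable solution $\psi$. Integrating it gives $\psi\ast g=f$. Adding $\chi\cdot(f-\psi\ast g)=0$ to the equation, we find that almost everywhere
\[
g(0)\psi(y)=g(y)(f/g)'(y)+\int_0^y\psi(t)g(y-t)\{\chi(y-t)-\chi(y)\}\,dt .
\]
The first term is nonnegative, and the kernel lies between $0$ and $|g'(y-t)|$. So the negative part of $\psi$ satisfies $g(0)\psi^-\le\psi^-\ast|g'|$, and Gronwall's lemma gives $\psi^-=0$. We take for $\mu$ the measure with mass $\mu_0$ at zero and density $\psi$ on $(0,\infty)$.
\end{proof}

\begin{lemma}\label{L4}
Assume \eqref{RV}. Let $\upsilon$ be intermediate and let $\mathcal B\subset(0,\infty)$ be finite. The conditional law of $\big(\sqrt\upsilon(\wh m_\beta-m_\beta(\wh x_n))\big)_{\beta\in\mathcal B}$ given $\wh x_n$ converges weakly, in probability, to the centred Gaussian law with covariances
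\[
\frac1{1+\pi}\int_0^\infty e^{-(1-\pi)y}\Big(\frac{y^\beta}{\Gamma(\beta+1)}-1\Big)\Big(\frac{y^{\beta'}}{\Gamma(\beta'+1)}-1\Big)dy .
\]
If $1\notin\mathcal B$, then $\big(\sqrt\upsilon(\wh N_\beta-N_\beta(\wh x_n))\big)_{\beta\in\mathcal B}$ has a nonsingular centred Gaussian limit in the same sense.
\end{lemma}

\begin{proof}
We first replace $w_i$ by $p/\Gb(X_i)$, a step that is not needed for complete data. Choose $z_n$ with $n\Fb^\ast(z_n)=2\upsilon$. Then $\upsilon\asymp n\Fb(z_n)\Gb(z_n)$, and $Z:=X_{n-\upsilon:n}$ exceeds $z_n$ with probability tending to one.

Put $\varepsilon_i:=C(X_i)/C_n(X_i)-1$. Given $X_i=z$, we have $nC_n(z)=1+B$, where $B$ is binomial with parameters $n-1$ and $C(z)$. Moreover $\EE(1+B)^{-2}\le2/(nC(z))^2$ and $\EE(nC(z)-1-B)^2\le nC(z)+1$. If $nC(z)\ge1$, the Cauchy--Schwarz inequality gives
\[
\EE[\,|\varepsilon_i|\mid X_i=z]\le2(nC(z))^{-1/2}.
\]
This also holds if $nC(z)<1$, since then $|\varepsilon_i|\le1$. By Potter's inequalities, for $\beta\ge0$,
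\begin{align}
\EE\sum_{X_i>z_n}\frac{|\varepsilon_i|}{\Gb(X_i)}\log^\beta\frac{X_i}{z_n}
&\le c\sqrt n\int_{z_n}^\infty\frac{\log^\beta(z/z_n)}{\Gb(z)^{1/2}}\,dF(z)\notag\\
&=O\Big(\frac{\sqrt n\,\Fb(z_n)}{\Gb(z_n)^{1/2}}\Big)=o\Big(\frac{\sqrt\upsilon}{\Gb(z_n)}\Big).\label{eps}
\end{align}
Without the factor $|\varepsilon_i|$, the same expectation is $O(\upsilon/\Gb(z_n))$.

Since $\log F(z)=-\int_z^\infty dF^\ast/C$, we have
\[
\sup_{z\ge z_n}\Big|\log\frac{F_n(z)}{F(z)}\Big|\le\sum_{X_i>z_n}\frac{|\varepsilon_i|}{nC(X_i)}
+\sup_{z\ge z_n}\Big|\frac1n\sum_{X_i>z}\frac1{C(X_i)}-\int_z^\infty\frac{dF^\ast}C\Big| .
\]
The first term is $o_\PP(\upsilon^{-1/2})$ by \eqref{eps}. By symmetrization and Doob's inequality, the second has mean at most $4(n^{-1}\int_{z_n}^\infty C^{-2}dF^\ast)^{1/2}$. As $\gamma_1<\gamma_2$, this is $O(\Fb(z_n)\upsilon^{-1/2})=o(\upsilon^{-1/2})$. Now $w_i=p(1+\varepsilon_i)F_n(X_i)/\{F(X_i)\Gb(X_i)\}$. Therefore, for each $\beta\ge0$,
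\begin{equation}\label{oracle}
\frac{\Gb(Z)}{p\upsilon}\sum_{X_i>Z}w_i\log^\beta\frac{X_i}Z=\frac1\upsilon\sum_{X_i>Z}\frac{\Gb(Z)}{\Gb(X_i)}\log^\beta\frac{X_i}Z+o_\PP(\upsilon^{-1/2}).
\end{equation}

Given $Z=z$, the $\upsilon$ exceedances form an independent sample from the law of $X_1$ given $X_1>z$. For $X$ with that law, put $E:=\gamma_1^{-1}\log(X/z)$ and $\Omega:=\Gb(z)/\Gb(X)$. Because $dF^\ast=p^{-1}\Gb\,dF$, we have exactly
\[
\EE[\Omega E^\beta]/\EE[\Omega]=\Gamma(\beta+1)\,m_\beta(\gamma_1^{-1}\log z).
\]
As $z\to\infty$, the pair $(E,\Omega)$ converges in law to $(E_0,e^{\pi E_0})$, where $E_0$ is exponential with rate $1+\pi$. Choose $\delta>0$ with $(2+\delta)\pi<1+\pi$. By Potter's inequalities, the moments of order $2+\delta$ of $\Omega(1+E^\beta)$ stay bounded. Lyapunov's theorem and the delta method then give the stated limit for the normalized ratios of the sums on the right of \eqref{oracle}, along any deterministic sequence of thresholds tending to infinity. Since $Z\toP\infty$, and the remainder in \eqref{oracle} is conditionally negligible by Markov's inequality, the first assertion follows.

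The limit is nonsingular, because the functions $y^\beta/\Gamma(\beta+1)-1$ are linearly independent. For the second assertion, apply the first to $\mathcal B\cup\{1\}$ and use the delta method. The derivative $(\xi_\beta)\mapsto\big((\xi_\beta-\beta\xi_1)/(\beta-1)\big)_{\beta\in\mathcal B}$ is onto, so the new limit is nonsingular too.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baricz, \'A., Vesti, J., Vuorinen, M., 2011. On Kaluza's sign criterion for reciprocal power series. arXiv:1010.5337.

Benchaira, S., Meraghni, D., Necir, A., 2016. Tail product-limit process for truncated data with application to extreme value index estimation. \emph{Extremes} 19, 219--251.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. \emph{Regular Variation}. Cambridge University Press.

Deme, E., Gardes, L., Girard, S., 2013. On the estimation of the second order parameter for heavy-tailed distributions. \emph{REVSTAT} 11, 277--299.

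Fraga Alves, M.I., Gomes, M.I., de Haan, L., 2003. A new class of semi-parametric estimators of the second order parameter. \emph{Port. Math.} 60, 193--213.

Gardes, L., Stupfler, G., 2015. Estimating extreme quantiles under random truncation. \emph{TEST} 24, 207--227.

Geluk, J., de Haan, L., Resnick, S., St\u{a}ric\u{a}, C., 1997. Second-order regular variation, convolution and the central limit theorem. \emph{Stochastic Process. Appl.} 69, 139--159.

Gomes, M.I., de Haan, L., Peng, L., 2002. Semi-parametric estimation of the second order parameter in statistics of extremes. \emph{Extremes} 5, 387--414.

de Haan, L., Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction}. Springer.

de Haan, L., Resnick, S., 1998. On asymptotic normality of the Hill estimator. \emph{Stochastic Models} 14, 849--866.

Haouas, N., Necir, A., Brahimi, B., 2016. Estimating the second-order parameter of regular variation and bias reduction in tail index estimation under random truncation. arXiv:1610.00094. Published in \emph{J. Stat. Theory Pract.} 13 (2019).

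Horst, U., Xu, W., 2023. Second-order regular variation and second-order approximation of Hawkes processes. arXiv:2311.02655.

Jurkat, W.B., 1954. Questions of signs in power series. \emph{Proc. Amer. Math. Soc.} 5, 964--970.

Mason, D.M., 1982. Laws of large numbers for sums of extreme values. \emph{Ann. Probab.} 10, 754--764.

Peng, L., 1998. Asymptotically unbiased estimators for the extreme-value index. \emph{Statist. Probab. Lett.} 38, 107--115.

Segers, J., 2002. Abelian and Tauberian theorems on the bias of the Hill estimator. \emph{Scand. J. Statist.} 29, 461--483.

Woodroofe, M., 1985. Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.

Worms, J., Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. \emph{Statist. Probab. Lett.} 109, 106--117.

Zhou, Z., 2026. Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
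\par}
\end{document}
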